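\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\oX}{\overline{X}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
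\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title{\bf The Round Complexity of\\ Decentralized Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $m$ agents shares $N$ i.i.d.\ Gaussian samples from an $s$-sparse linear model in dimension $d\gg N$. The design covariance is unknown and has condition number $\kappa$, and no agent has enough data to estimate the parameter alone. We determine the number of communication rounds needed to reach squared error $\eps$, for $\eps$ down to the centralized {\it statistical precision} $O(s\log d/N)$. In the worst case over networks with connectivity $\rho$, this number is
\[
\Theta\Big(\sqrt{\kappa}\,\frac{\log m}{\sqrt{1-\rho}}\,\log\frac1\eps\Big).
\]
On master-worker systems, complete graphs, expanders and Erd\H{o}s--R\'enyi graphs it is $\Theta(\sqrt\kappa\,D\log(1/\eps))$, where $D$ is the diameter. The lower bound is {\it information-theoretic}. It allows arbitrary local computation and arbitrary messages, up to a total of $s^{1-\delta}d$ bits, which is nearly the size of the whole data set. The characterization holds for each fixed $\delta\in(0,1/3)$ when $s^{\delta}\le m\le s^{1-2\delta}$, $d\ge s^{1+\delta}$ and $C\kappa s\log d\le N\le s^{1+c(\delta)}$. In this regime, neither sparsity nor the common distribution of the data lets any protocol improve on accelerated gradient descent by more than a constant factor. The proof plants a chain of sparse spikes in the covariance and shows that they can only be discovered one after another.
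\end{abstract}

\section{Introduction}\label{sec:intro}

Large data sets are often collected by many machines and remain where they were collected. The machines, called agents below, may report to a server (a {\it master-worker} system) or talk only to their neighbors in a graph (a {\it mesh network}). In both architectures, exchanging messages is typically much slower than computing locally. The number of communication rounds is therefore the usual measure of the cost of a distributed estimator.

For high-dimensional regression with few samples per agent, a sequence of gradient methods has lowered this cost step by step. There are reasons to think that a different kind of method could do much better. All agents sample from one distribution. The parameter has only $s$ nonzero entries. If $d\ge s^2$, a single message of length $d$ can hold the entire Hessian on a candidate support. This paper proves that, in the worst case, none of these features helps.

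\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The symbol $\one$ is the all-ones vector, and $\one_{\cE}$ is the indicator of an event $\cE$. Logarithms are natural and $\KL$ is the relative entropy. The letter $C$ denotes a universal constant that may change from line to line.

\subsection{Sparse linear regression over networks}
Each agent $l\in[m]$ holds $n$ observations
\begin{equation}\label{eq:model}
y_l=X_l\theta^*+\mathsf n_l,\qquad X_l\in\R^{n\times d},
\end{equation}
of an $s$-sparse vector $\theta^*$. The rows of the design matrices are i.i.d.\ $\cN(0,\Sigma)$, and $\mathsf n_l$ is noise. Stacking the $N=mn$ observations gives $(X,y)$ and the loss $\cL(\theta)=\|y-X\theta\|^2/(2N)$. With all the data in one place, the LASSO has squared error $O(s\log d/N)$ \cite{Wainwright}. We are interested in the case $n\ll s\ll N\ll d$, in which cooperation is indispensable.

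Maros, Scutari, Sun and Cheng \cite{MSSC} proved that projected gradient tracking (DGT) comes within $\eps$ of this precision after
\begin{equation}\label{eq:DGT}
O\Big(\frac{\kappa}{1-\rho}\,\log(m\kappa)\,\log\frac1\eps\Big)
\end{equation}
rounds, where $\rho\in[0,1)$ measures the connectivity of the network. Chebyshev gossip replaces $1-\rho$ by $\sqrt{1-\rho}$. Maros and Scutari \cite{MS} then reduced the number of iterations to $O(\sqrt\kappa\log(1/\eps))$, at $\widetilde O(\log m/(1-\rho))$ rounds each. These guarantees are products of a conditioning factor, a network factor and an accuracy factor. The question we answer is which of the factors belong to the statistical problem, and which only to the algorithms.

\subsection{Major contributions}

\begin{description}
\item[(i) A lower bound for all protocols.]
We show that $\Omega((h+1)\sqrt\kappa\log(1/\eps))$ rounds are necessary whenever neighborhoods of radius $h$ are small (Theorem~\ref{thm:lower}). The data are i.i.d.\ Gaussian, as in the random design model of \cite{MSSC}. The only constraint on the protocol is that it sends somewhat fewer than $sd$ bits in total. With somewhat more than $sd$ bits, the agents could simply pool their data.

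\item[(ii) The exact round complexity.]
A restarted accelerated method attains the lower bound (Theorem~\ref{thm:upper}). This gives the optimal number of rounds up to constants for the networks in Table~\ref{tab}; see Theorem~\ref{thm:tight}. In particular, the factor $\log m$ in \eqref{eq:DGT}, which comes from repeating the gossip step, cannot be removed from the optimal bound by any method.

\item[(iii) Technical novelties.]
The usual lower bounds hand different halves of a hard function to different agents and restrict the messages to a linear span. Here every agent sees all parts of the problem, and messages are arbitrary. The proof has three ingredients.

{\bf (a)} {\it A chain of sparse spikes.} We realize Nesterov's tridiagonal quadratic \cite{Nesterov} as a Gaussian factor model whose loadings have hidden sparse supports. Knowing one latent factor reveals the next support, and that support reveals the next factor.

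{\bf (b)} {\it Transcripts are nearly of low rank.} After a very weak Gaussian observation of the data is made public, the posterior mean of the design is close to a low-rank matrix that depends on public information only. This replaces the span assumption.

{\bf (c)} {\it An induction that corrects its own errors.} A direct information count loses a factor of order $N/s$ at each link of the chain, and so stops after logarithmically many links. We show that a transcript that is weakly aligned with the factors has a likelihood ratio, for one extra planted column, that is essentially a low-degree polynomial. Such a polynomial averages out over the many positions that the column could occupy. The alignment at the next link is then smaller than the one assumed, and the errors add instead of multiplying.
\end{description}

\begin{table}[ht]
\centering
\begin{tabular}{lc}
network & optimal rounds divided by $\sqrt\kappa\log(1/\eps)$\\[0.5ex]\hline\\[-2ex]
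star (master-worker), complete graph & $\Theta(1)$\\
Erd\H{o}s--R\'enyi, constant edge probability & $\Theta(1)$\\
Erd\H{o}s--R\'enyi, edge probability $2\log m/m$ & $\Theta(\log m/\log\log m)$\\
bounded-degree expander & $\Theta(\log m)$\\
worst network with connectivity $\rho$ & $\Theta(\log m/\sqrt{1-\rho})$\\[0.5ex]\hline
\end{tabular}
\caption{Round complexity over all protocols, in the regime of Theorem~\ref{thm:tight}.}\label{tab}
\end{table}

\subsection{Related works}

\noindent{\bf Methods for master-worker systems.} Averaging debiased LASSO estimates takes one round \cite{LLST}, and iterating on a surrogate loss takes few rounds \cite{WKSZ,JLY}. Both approaches need more than $s\log d$ samples on a single machine. Theorem~\ref{thm:lower} shows that a requirement of this kind is unavoidable.

\smallskip
\noindent{\bf Methods for mesh networks.} Guarantees with no condition on the local sample size are known for variants of decentralized gradient descent \cite{JSSH,MSdgd}, for DGT \cite{MSSC} and for its accelerated version \cite{MS}. They build on the centralized theory of \cite{ANW}. We know of no earlier lower bound on rounds that grows with $\kappa$ for this statistical model.

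\smallskip
\noindent{\bf Lower bounds for restricted algorithms.} Arjevani and Shamir \cite{AS} proved the bound $\Omega(\sqrt\kappa\log(1/\eps))$, and Scaman et al.\ \cite{Scaman} multiplied it by $(1-\rho)^{-1/2}$. Kovalev et al.\ \cite{KKRY} gained a further logarithm by subdividing the edges of an expander, a construction that we borrow; see also \cite{YK}. These results concern span-based algorithms and adversarially chosen local losses. The bound of \cite{LLMY} allows a random partition of a finite sum, still under a span restriction. Arjevani and Shamir pointed out that their constructions do not cover randomly partitioned data, and they asked for multi-round bounds with no structural assumption. Theorem~\ref{thm:lower} has i.i.d.\ data and no such assumption.

\smallskip
\noindent{\bf Information-theoretic lower bounds.} Distributed data processing inequalities \cite{ZDJW,BGMNW} bound the total number of bits. For sparse regression with Gaussian design, \cite{BGMNW} gives $\Omega(m\min\{n,d\})$, which is less than one round of gradient messages. Communication and memory bounds for planted structure appear in \cite{DS,DH,GHPS,PGVSV}. Those bounds make a task impossible within a budget. Our task is feasible well within the budget, and what we bound is the amount of interaction.

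\smallskip
\noindent{\bf Sources of the techniques.} The round-by-round induction is in the spirit of pointer chasing \cite{NW}. Regularizing a posterior by a weak side channel is a known device \cite{Montanari,EM}, which we quantify with Verd\'u's formula \cite{Verdu}. Low-degree likelihood ratios are surveyed in \cite{KWB}, and the bound on elementary symmetric polynomials is a version of the one in \cite{GY}. The upper bound combines known ideas: surrogate losses \cite{WKSZ,JLY}, restarts on shrinking $\ell_1$ balls \cite{ANW2}, and acceleration with an inexact oracle \cite{DGN}. The main new result is the lower bound.

\subsection{Paper organization}
Sec.~\ref{sec:main} gives the model and the theorems. Sec.~\ref{sec:proofs} proves them from intermediate statements, whose proofs are in the appendix. Sec.~\ref{sec:conclusion} lists what remains open.

\section{Complexity Analysis}\label{sec:main}

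\subsection{Problem setup and main assumptions}

\begin{assumption}[Random design]\label{ass:model}
In \eqref{eq:model}, the rows of $X$ are i.i.d.\ $\cN(0,\Sigma)$, and the noise entries are i.i.d.\ $\cN(0,\sigma^2)$ and independent of $X$. The unknown triple $(\Sigma,\theta^*,\sigma)$ satisfies
\[
I\preceq\Sigma\preceq\kappa I,\qquad \max_j\Sigma_{jj}\le2,\qquad \|\theta^*\|_0\le s,\qquad \|\theta^*\|\le1,\qquad \sigma\le1 .
\]
We call such a triple an {\rm admissible model}.
\end{assumption}

The agents are the vertices of a connected undirected graph $\cG$ of diameter $D$. We say that $\cG$ has {\it connectivity $\rho$} if some symmetric stochastic matrix $W$, supported on the edges and the diagonal, satisfies $\|W-\one\one^\top/m\|\le\rho$.

\begin{definition}[Protocols]\label{def:protocol}
In each round, every agent sends a message to each neighbor. A message is any measurable function of the sender's data, the messages it received in earlier rounds, and a random seed shared by all agents. At the end, a designated agent outputs $\htheta$. A {\rm $(T,B)$-protocol} has at most $T$ rounds and, for each seed, its list of messages takes at most $2^B$ values.
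\end{definition}

The last condition holds if the message lengths are fixed in advance and add up to $B$ bits. A message broadcast to several neighbors is counted once. The protocol may depend on $\cG$ and on all of $n,d,s,\kappa,\eps$.

\begin{assumption}[Local growth]\label{ass:growth}
For an integer $h\ge0$ and numbers $b,\nu\ge1$, the agents can be partitioned into cells of size at most $\nu$ with the following property. The number of agents within distance $h$ of a cell is at most $b$ times the size of that cell.
\end{assumption}

One can always take $\nu=1$ and let $b$ be the largest size of a ball of radius $h$. In particular, every graph satisfies the assumption with $h=0$ and $b=\nu=1$.

\subsection{Bounds for a given network}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C_1\ge1$ such that the following holds. Let $\cG$ satisfy Assumption~\ref{ass:growth}. Let $\kappa\ge129$, $\eps\le e^{-20}$ and $N\ge s$, and put
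\[
\Gamma=\kappa\, b\,\frac Ns\,\log\frac1\eps .
\]
Suppose that
\begin{equation}\label{eq:conditions}
m\ge\Gamma^{C_1}\nu,\qquad d\ge\Gamma^{C_1}s,\qquad B\le\frac{sd}{\Gamma^{C_1}},\qquad
T\le\frac{h+1}{128}\,\sqrt\kappa\,\log\frac1\eps .
\end{equation}
Then, for every $(T,B)$-protocol, there is an admissible model under which
\[
\PP\big(\|\htheta-\theta^*\|^2\le\eps\big)\le\Gamma^{-10}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C_2\ge1$ such that the following holds. Let $d\ge2$ and $C_2\,s\log d/N\le\eps\le1/2$. Suppose that the agents within distance $r\le D$ of some agent hold at least $C_2\kappa s\log d$ samples together. Then there is a $(T,B)$-protocol with
\[
T\le C_2\,(D+r\sqrt\kappa)\log\frac1\eps,\qquad B\le C_2\,md\log(Nd)\,\sqrt\kappa\,\log\frac1\eps,
\]
for which $\PP(\|\htheta-\theta^*\|^2\le\eps)\ge0.9$ under every admissible model. Each message has $O(d\log(Nd))$ bits, and all agents learn $\htheta$.
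\end{theorem}

\noindent$\bullet$ {\bf Role of the conditions.} If $n\ge C_2\kappa s\log d$, Theorem~\ref{thm:upper} applies with $r=0$ and the factor $\sqrt\kappa$ disappears. So the local sample must be small, which is what the first condition in \eqref{eq:conditions} ensures. The factor also disappears if $B$ is of order $DNd\log(Nd)$, because the rounded data can then be forwarded to one agent in $D$ rounds. On networks of small diameter, the thresholds for $n$ and $B$ are thus correct up to powers of $\Gamma$ and logarithmic factors.

\smallskip
\noindent$\bullet$ {\bf Oracle tuning does not help.} The radius in the constrained LASSO of \cite{MSSC} depends on $\|\theta^*\|_1$. Advice that takes at most $\Gamma^9$ values can be guessed using the seed. Hence Theorem~\ref{thm:lower} also rules out success probability $2/3$ for protocols that are told $\|\theta^*\|_1$ to within $\sqrt s\,\Gamma^{-8}$.

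\subsection{Tight guarantees}

Fix $\delta\in(0,1/3)$. Let $T^*(\cG)$ be the least $T$ for which some $(T,s^{1-\delta}d)$-protocol on $\cG$ achieves $\|\htheta-\theta^*\|^2\le\eps$ with probability at least $2/3$ under every admissible model.

\begin{theorem}[Round complexity]\label{thm:tight}
Let $c=\delta/(20C_1)$ and $\kappa\ge129$, and let $s$ be sufficiently large in terms of $\delta$. Suppose that
\begin{equation}\label{eq:regime}
\begin{gathered}
s^\delta\le m\le s^{1-2\delta},\qquad d\ge s^{1+\delta},\\
C_2\,\kappa s\log d\le N\le s^{1+c},\qquad C_2\,\frac{s\log d}N\le\eps\le e^{-20}.
\end{gathered}
\end{equation}
Then the following statements hold, with implied constants that depend only on $\delta$.
\begin{itemize}
\item[\rm(a)] If $\cG$ has maximum degree $\Delta$, then
\[
\Omega\Big(\sqrt\kappa\,\frac{\log m}{\log\Delta}\,\log\frac1\eps\Big)\le T^*(\cG)\le O\Big(\sqrt\kappa\,D\,\log\frac1\eps\Big).
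\]
\item[\rm(b)] If $2\le(1-\rho)^{-1}\le m^2/s^\delta$, then the maximum of $T^*(\cG)$ over all graphs with $m$ vertices and connectivity $\rho$ is
\[
\Theta\Big(\sqrt\kappa\,\frac{\log m}{\sqrt{1-\rho}}\,\log\frac1\eps\Big).
\]
\end{itemize}
\end{theorem}

\noindent$\bullet$ {\bf The cost of statistical precision.} The regime \eqref{eq:regime} allows $\kappa$ and $N/(s\log d)$ to grow as small powers of $s$. It allows $d$ to be anywhere from $s^{1+\delta}$ to exponential in a small power of $s$. When $s\log d/N\to0$, the choice $\eps=C_2\,s\log d/N$ shows that centralized precision costs
\[
\Theta\Big(\sqrt\kappa\,\frac{\log m}{\sqrt{1-\rho}}\,\log\frac N{s\log d}\Big)
\]
rounds on the worst network.

\smallskip
\noindent$\bullet$ {\bf Dependence on the topology.} The two sides of (a) match whenever $D=O(\log m/\log\Delta)$. This is the case for stars, complete graphs and bounded-degree expanders. It holds with high probability for the Erd\H{o}s--R\'enyi graphs of Table~\ref{tab} \cite{CL}. On all these networks, an optimal protocol pays for a full traversal of the graph $\Theta(\sqrt\kappa\log(1/\eps))$ times.

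\smallskip
\noindent$\bullet$ {\bf Long messages do not save rounds.} The protocol of Theorem~\ref{thm:upper} sends ordinary $d$-dimensional vectors. Raising the budget from its $md\,s^{O(c)}$ bits all the way to $s^{1-\delta}d$ bits improves the round complexity by at most a constant factor.

\section{Proof of Main Results}\label{sec:proofs}

Secs.~\ref{sec:prelim}--\ref{sec:pf-lower} prove Theorem~\ref{thm:lower}. The other two theorems are proved in Secs.~\ref{sec:pf-upper} and \ref{sec:pf-tight}.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Parameters.} Let $C_0$ be a large universal constant, and let $C_1$ be large in terms of $C_0$. Set
\begin{gather*}
a=\Big\lfloor\sqrt{\tfrac{\kappa-1}8}\Big\rfloor,\qquad K=\Big\lceil\frac a{32}\log\frac1\eps\Big\rceil,\qquad k=K+2a,\qquad p=\Big\lfloor\frac dk\Big\rfloor,\\
s_0=\Big\lfloor\frac s{2k}\Big\rfloor,\qquad \alpha=\frac a{\sqrt{s_0}},\qquad M=\lceil\Gamma^{C_0}\rceil,\qquad\beta=M^{-103}.
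\end{gather*}
Then $a\ge\max\{4,\sqrt\kappa/4\}$ and $k\le\Gamma$. In the proof of Theorem~\ref{thm:lower}, we write
\[
x\lesssim y\quad\text{if}\quad x\le\Gamma^Cy\ \text{ for a universal $C$ that does not depend on $C_0$ or $C_1$.}
\]
A factor hidden by $\lesssim$ is smaller than any prescribed positive power of $M$ once $C_0$ is large. Since $s\ge N/\Gamma\ge m/\Gamma$, the conditions \eqref{eq:conditions} give
\begin{equation}\label{eq:params}
m\ge M\nu,\qquad\beta^{-2}\le s_0\le N\le\beta^6p,\qquad B\le\beta^4Nd,\qquad\alpha^2N\lesssim1,\qquad d\lesssim p .
\end{equation}

\paragraph{The hard instance.} From now on, $X_j\in\R^N$ denotes the $j$th {\it column} of $X$. Take disjoint sets of columns $\cC_1,\dots,\cC_k$, each of size $p$, and call them {\it layers}. Draw the following independently:
\begin{itemize}
\item latent factors $z=(z_0,\dots,z_k)$ and noise columns $\xi_1,\dots,\xi_d$, all $\cN(0,I_N)$;
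\item indicators $\omega_j\sim\mathrm{Bernoulli}(s_0/p)$, one for each column in a layer.
\end{itemize}
Define
\begin{equation}\label{eq:instance}
y=\sqrt{a/2}\;z_0,\qquad X_j=\xi_j+\omega_j\mu_i\quad(j\in\cC_i),\qquad\text{where }\mu_i=\alpha(z_{i-1}-z_i).
\end{equation}
Columns outside the layers are $X_j=\xi_j$. Let $V_i=\{j\in\cC_i:\omega_j=1\}$ be the set of {\it planted} columns of layer $i$. Call $\omega$ {\it regular} if $s_0/2\le|V_i|\le2s_0$ for all $i$. By Chebyshev's inequality, this has probability at least $1-4k/s_0\ge1/2$.

\begin{lemma}\label{lem:instance}
Conditionally on a regular $\omega$, the data \eqref{eq:instance} follow an admissible model. Let $\theta^*$ be its parameter. For $\htheta\in\R^d$, let $\widehat V_i$ consist of the $s_0$ indices $j\in\cC_i$ with the largest $|\htheta_j|$. If $\|\htheta-\theta^*\|^2\le\eps$, then $|\widehat V_i\cap V_i|>s_0/4$ for some $i>K$.
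\end{lemma}
\begin{proof}See Appendix~\ref{app:instance}.\end{proof}

\paragraph{Epochs and rectangles.} Fix the seed, so that the protocol is deterministic. By \eqref{eq:conditions}, $T\le K(h+1)$. After adding empty rounds, the protocol consists of $K$ {\it epochs} of $h+1$ rounds each. Let $\Pi_t$ be the list of all messages sent in the first $t$ epochs.

Let $R_l^t$ be the set of local design matrices that would make agent $l$ send the messages it sends in $\Pi_t$, given its responses and the messages it receives in $\Pi_t$. Induction on the rounds gives two facts.
\begin{itemize}
\item[(R1)] For fixed $z_0$, the matrices $X$ that produce the transcript $\Pi_t$ form the product set $R^t=\prod_lR_l^t$.
\item[(R2)] $R_l^{t+1}$ is determined by $z_0$, $\Pi_t$ and the rows of $X$ held within distance $h$ of $l$.
\end{itemize}
For (R2), note that a message sent in the $q$th round of an epoch depends only on the earlier epochs and on the data within distance $q-1$ of the sender. The set $R_l^{t+1}$ involves the messages that $l$ sends in rounds $q\le h+1$ and those it receives in rounds $q\le h$.

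\paragraph{Groups and views.} Merge the cells of Assumption~\ref{ass:growth} greedily, closing a group as soon as it has $m/M$ agents. This gives at most $M$ {\it groups} $G_g$, each of at most $2m/M$ agents. Let $J_g\supseteq G_g$ be the set of agents within distance $h$ of $G_g$. We identify a set of agents with the set of rows they hold. Each $J_g$ has at most $2bN/M\lesssim N/M$ rows. Let $\cS$ be the family of nonempty sets $G_{g'}\setminus J_g$, which we call {\it blocks}; thus $|\cS|\le M^2$. For a set $S$ of rows, the subscript $S$ on a vector or matrix means that the rows outside $S$ are set to zero.

The analysis uses a side observation
\[
Y=\sqrt\gamma\,X+\Xi',
\]
where $\Xi'$ is an independent standard Gaussian matrix and $\gamma>0$ is chosen below. The protocol does not use $Y$. The {\it public view} and the {\it view of group $g$} after $t$ epochs are
\[
\cF_t=\sigma(z_0,\Pi_t,Y)\qquad\text{and}\qquad\cF_t^g=\sigma(\cF_t,X_{J_g}).
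\]
Given $(z,\omega)$, the entries of $X$ are independent. By (R1), {\it the agents' design matrices remain independent given $(z,\omega,\cF_t)$}.

\subsection{Analysis of the information dynamics}

We show that after $t$ epochs no group knows much about the supports $V_i$ or the factors $z_i$ with $i>t$. The argument has three steps.
\begin{itemize}
\item[\bf(i)] {\bf Low-rank structure (Sec.~\ref{sec:lowrank}).} We attach to each block a low-rank projection that describes what the transcript reveals about its rows.
\item[\bf(ii)] {\bf From factors to supports (Sec.~\ref{sec:hidden}).} If these projections nearly annihilate $z_{i-1}$ and $z_i$, then the planted columns of layer $i$ cannot be located.
\item[\bf(iii)] {\bf From supports to factors (Sec.~\ref{sec:stein}).} If layers $i$ and $i+1$ are hidden in this sense, then the projections of the {\it next} epoch nearly annihilate $z_i$.
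\end{itemize}

\subsubsection{Low-rank structure of the transcript}\label{sec:lowrank}

We compare two posterior means of the design. The first is the true one,
\[
\oX^t=\E[X\mid z,\omega,\cF_t].
\]
The second, $\tX^t$, is computed as if nothing were planted. It is the mean of the probability density proportional to
\begin{equation}\label{eq:null}
\one_{\{x\in R^t\}}\exp\big(-\tfrac12\|x\|_F^2-\tfrac12\|Y-\sqrt\gamma\,x\|_F^2\big),\qquad x\in\R^{N\times d}.
\end{equation}
For $S\in\cS$ and $t\ge1$, let $Q_S^t$ be the orthogonal projection of $\R^N$ onto the span of the left singular vectors of $\tX_S^t$ whose squared singular values exceed $\beta^2p$. It is $\cF_t$-measurable, and its range consists of vectors supported on $S$.

\begin{proposition}\label{prop:lowrank}
There is $\gamma\in(0,\beta^4]$ such that, for $1\le t\le K$ and $S\in\cS$:
\begin{itemize}
\item[\rm(a)] $\E\|\oX^t-\tX^t\|_F^2\lesssim\beta^2p$;
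\item[\rm(b)] $\E\rank Q_S^t\lesssim\beta^2N$;
\item[\rm(c)] if $S\subseteq G_g$, then $Q_S^t$ is $\cF_{t-1}^g$-measurable.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:lowrank}.\end{proof}

Fix this $\gamma$. Define $\Phi_0=1$ and
\begin{equation}\label{eq:Phi}
\Phi_t=\Phi_{t-1}\exp\Big(-\frac{M^7}N\sum_{S\in\cS}\sum_{i=t}^k\|Q_S^tz_i\|^2\Big),\qquad1\le t\le K .
\end{equation}
The weight $\Phi_t\in(0,1]$ is a function of $(z,\cF_t)$. It is a smooth indicator of the event that the protocol has not yet found any factor ahead of schedule.

\subsubsection{From factors to supports}\label{sec:hidden}

The next proposition is the core of the proof. Part (a) says that the noise in the planted columns is nearly uncorrelated with anything a group can compute, even if the group is told all the factors.

\begin{proposition}\label{prop:hidden}
Let $0\le t\le K$ and $t<i\le k$, and let $g$ be a group.
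\begin{itemize}
\item[\rm(a)] If $w\in\R^N$ is supported on $J_g$, is $\sigma(z,\cF_t^g)$-measurable, and satisfies $\E\|w\|^4\le3N^2$, then
\[
\Big|\E\Big[\Phi_t\sum_{j\in V_i}\ip w{\xi_j}\Big]\Big|\lesssim M^{-12}s_0\sqrt N .
\]
\item[\rm(b)] If $\widehat V\subseteq\cC_i$ is $\cF_t^g$-measurable and $|\widehat V|\le s_0$, then $\E\big[\Phi_t\,|\widehat V\cap V_i|\big]\lesssim M^{-12}s_0$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:hidden}.\end{proof}

The weight \eqref{eq:Phi} tolerates a relative alignment $\|Q_S^tz_i\|^2/N$ of about $M^{-7}$, whereas the conclusion holds at the finer scale $M^{-12}$. This gain closes the induction.

\subsubsection{From supports to factors}\label{sec:stein}

\begin{proposition}\label{prop:stein}
$\E[1-\Phi_K]\lesssim M^{-3}$.
\end{proposition}

\begin{proof}
Fix $0\le t<K$, $t<i\le k$ and a block $S\subseteq G_g$, and write $Q=Q_S^{t+1}$. Condition on $\omega$, $X$, $Y$ and all the factors except $z_i$. Since $i\ge1$, this fixes the transcript and all the projections. The conditional density of $z_i$ is Gaussian and proportional to $\exp(-\|z_i\|^2/2-\sum_j\|\xi_j\|^2/2)$, where the $\xi_j$ are expressed through \eqref{eq:instance}. The gradient of its logarithm is
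\[
-z_i-\alpha\sum_{j\in V_i}\xi_j+\alpha\sum_{j\in V_{i+1}}\xi_j,\qquad\text{with }V_{k+1}=\emptyset .
\]
Integrating by parts against the vector field $\Phi_tQz_i$ gives
\begin{equation}\label{eq:stein}
\begin{split}
\E\big[\Phi_t\|Qz_i\|^2\big]={}&\E[\Phi_t\rank Q]+\E\ip{\nabla_{z_i}\Phi_t}{Qz_i}\\
&-\alpha\,\E\Big[\Phi_t\sum_{j\in V_i}\ip{Qz_i}{\xi_j}\Big]+\alpha\,\E\Big[\Phi_t\sum_{j\in V_{i+1}}\ip{Qz_i}{\xi_j}\Big].
\end{split}
\end{equation}

The first term on the right is $\lesssim\beta^2N$ by Proposition~\ref{prop:lowrank}(b).

For the second term, view $\Phi_t$ as a function of $z_i$. It is a constant in $(0,1]$ times $\exp(-z_i^\top Az_i)$, where $0\preceq A\preceq(KM^9/N)I$. Since $2\sqrt x\,e^{-x}\le1$, we get $\|\nabla_{z_i}\Phi_t\|\le\|A\|^{1/2}$. So this term is at most $\sqrt{KM^9}\lesssim M^{-12}N$.

By Proposition~\ref{prop:lowrank}(c), the vector $w=Qz_i$ meets the conditions of Proposition~\ref{prop:hidden}(a). Each of the last two terms is therefore $\lesssim\alpha s_0\sqrt NM^{-12}=a\sqrt{s_0N}M^{-12}\lesssim M^{-12}N$ in absolute value.

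We have shown that $\E[\Phi_t\|Q_S^{t+1}z_i\|^2]\lesssim M^{-12}N$. Using $1-e^{-x}\le x$,
\[
\E[\Phi_t-\Phi_{t+1}]\le\frac{M^7}N\sum_{S\in\cS}\sum_{i=t+1}^k\E\big[\Phi_t\|Q_S^{t+1}z_i\|^2\big]\lesssim M^{7+2-12}.
\]
Summing over the $K\le\Gamma$ epochs completes the proof.
\end{proof}

\subsection{The lower bound (Proof of Theorem~\ref{thm:lower})}\label{sec:pf-lower}

Let $g$ be the group of the agent that outputs $\htheta$. The sets $\widehat V_i$ of Lemma~\ref{lem:instance} are $\cF_K^g$-measurable. That lemma, Proposition~\ref{prop:hidden}(b) and Proposition~\ref{prop:stein} give
\[
\PP\big(\omega\text{ is regular and }\|\htheta-\theta^*\|^2\le\eps\big)
\le\E[1-\Phi_K]+\frac4{s_0}\sum_{i>K}\E\big[\Phi_K|\widehat V_i\cap V_i|\big]\lesssim M^{-3}.
\]
The bound holds for every seed, and hence for the randomized protocol. Regular $\omega$ have probability at least $1/2$, so for one of them the conditional success probability is $\lesssim M^{-3}$. This is at most $\Gamma^{-10}$ when $C_0$ is large, and that $\omega$ defines an admissible model. \hfill$\square$

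\subsection{The upper bound (Proof of Theorem~\ref{thm:upper})}\label{sec:pf-upper}

Call the agent in the statement the root, and fix a breadth-first tree from it. Let $\hSigma=X^\top X/N$, and let $\hSigma'$ be the same empirical second-moment matrix computed from the samples within distance $r$ of the root. Let $\eta\in(0,1)$ be a small universal constant, and let $C_2$ be large in terms of $\eta$.

The protocol runs in stages. A stage starts from an $s$-sparse $\theta$ and a number $R\ge\|\theta-\theta^*\|$; initially $\theta=0$ and $R=1$. The root collects $\nabla\cL(\theta)$ along the tree and considers
\begin{equation}\label{eq:surrogate}
f(u)=\ip{\nabla\cL(\theta)}u+\tfrac12u^\top\hSigma'u\qquad\text{on}\qquad\cK=\{u:\|u\|_1\le\sqrt{2s}\,R\}.
\end{equation}
Starting from $u_0=v_0=0$ and with $\tau_t=2/(t+2)$, it performs $T_0=\lceil\sqrt{\kappa/\eta}\,\rceil$ accelerated steps
\begin{equation}\label{eq:AGD}
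x_t=(1-\tau_t)u_t+\tau_tv_t,\quad v_{t+1}=\mathrm{proj}_\cK\Big(v_t-\frac{t+1}{4\kappa}g_t\Big),\quad u_{t+1}=(1-\tau_t)u_t+\tau_tv_{t+1}.
\end{equation}
Here $g_t$ is an approximation of $\nabla f(x_t)$ with
\begin{equation}\label{eq:rounding}
\|g_t-\nabla f(x_t)\|_\infty\le\frac{\eta^2R}{3\kappa\sqrt s}.
\end{equation}
The next stage starts from $R/2$ and the vector $\theta^+$ that keeps the $s$ entries of $\theta+u_{T_0}$ of largest magnitude. Once $R^2\le\eps$, the root broadcasts the current $\theta$.

\begin{proposition}\label{prop:stage}
With probability at least $0.9$, all entries of $(X,y)$ are at most $CNd$ in absolute value, and every stage with $R^2>\eps$ ends with $\|\theta^+-\theta^*\|\le R/2$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:stage}.\end{proof}

There are $O(\log(1/\eps))$ stages. A stage takes at most $2D$ rounds for $\nabla\cL(\theta)$, and $2r$ rounds for each product $\hSigma'x_t$. Each of these computations sends at most one vector down and one partial sum up each edge of the tree. Since $\kappa$, $s$ and $1/\eps$ are $O(N)$, all transmitted numbers are polynomially bounded in $Nd$ on the event of Proposition~\ref{prop:stage}, and the tolerance \eqref{eq:rounding} is inverse polynomial. Fixed-point numbers with $O(\log(Nd))$ bits therefore suffice. This gives the stated $T$ and $B$. \hfill$\square$

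\subsection{Matching the bounds (Proof of Theorem~\ref{thm:tight})}\label{sec:pf-tight}

\begin{lemma}\label{lem:graphs}
Let $\rho\in[1/2,1)$ and $\lambda=\lfloor(1-\rho)^{-1/2}\rfloor$.
\begin{itemize}
\item[\rm(a)] Every graph with $m\ge2$ vertices and connectivity $\rho$ has $D\le C\log m/\sqrt{1-\rho}$.
\item[\rm(b)] There is a universal integer $C_3$ with the following property. For every $m\ge6\lambda$, some graph with $m$ vertices and connectivity $\rho$ satisfies Assumption~\ref{ass:growth} for all $h$, with $\nu=4\lambda$ and $b=96\cdot2^{C_3h/\lambda}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:graphs}.\end{proof}

Under \eqref{eq:regime}, each of $\kappa$, $\log d$, $N/s$ and $1/\eps$ is at most $s^c$, and $N\le d$. Theorem~\ref{thm:upper} with $r=D$ uses $O(s^{1-2\delta+3c}d)$ bits, which is at most $s^{1-\delta}d$ for large $s$. Together with Lemma~\ref{lem:graphs}(a), this proves both upper bounds.

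For the lower bounds, suppose that $b\le s^{2c}$ and $m/\nu\ge s^{\delta/4}$. Then $\Gamma^{C_1}\le s^{5cC_1}=s^{\delta/4}$, so the first three conditions in \eqref{eq:conditions} hold with $B=s^{1-\delta}d$. Theorem~\ref{thm:lower} then gives
\[
T^*(\cG)>\frac{h+1}{128}\sqrt\kappa\log\frac1\eps .
\]

For (a), take $\nu=1$ and $h=\lfloor c\log s/\log\Delta\rfloor$. A ball of radius $h$ has at most $(\Delta+1)^h\le s^{2c}$ agents, and $h+1\ge c\log m/\log\Delta$.

For (b), take the graph of Lemma~\ref{lem:graphs}(b) and $h=\lfloor c\lambda\log s/C_3\rfloor$. For large $s$ we have $b\le96s^c\le s^{2c}$ and $m/\nu\ge s^{\delta/2}/4\ge s^{\delta/4}$. Finally, $h+1\ge c\log m/(2C_3\sqrt{1-\rho})$. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

We determined the round complexity of sparse linear regression with i.i.d.\ Gaussian data and small local samples. The conditioning factor $\sqrt\kappa$, the network factor $\log m/\sqrt{1-\rho}$ and the accuracy factor $\log(1/\eps)$ are all necessary, and they multiply, unless the agents exchange nearly as many bits as their data contain.

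The result has three limits. The exponent $C_1$ is large and we have not optimized it, so the total sample size is restricted to $N\le s^{1+c}$ with a small $c$. When $m$ is of order $s$ or larger, one round of dense messages already exceeds the budget, and a lower bound would have to use the capacity of individual links. On graphs of polynomial growth, such as lines and grids, Theorems~\ref{thm:lower} and \ref{thm:upper} do not match. The round complexity in these cases is not determined here.

\appendix

\section{Proof of Lemma~\ref{lem:instance}}\label{app:instance}

Fix a regular $\omega$. Let $v_i\in\R^d$ equal $\alpha$ on $V_i$ and zero elsewhere, and put $A_i=\|v_i\|^2\in[a^2/2,2a^2]$. Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$, and let $H=\sum_{i=1}^kv_i(e_{i-1}-e_i)^\top$. The samples are i.i.d., and one sample has the form $(\xi+H\zeta,\ \sqrt{a/2}\,\zeta_0)$ with independent standard Gaussian vectors $\xi$ and $\zeta$. Thus $\Sigma=I+HH^\top$. The matrix
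\[
H^\top H=\sum_{i=1}^kA_i(e_{i-1}-e_i)(e_{i-1}-e_i)^\top
\]
is the Laplacian of a weighted path, and its norm is at most $8a^2\le\kappa-1$. Also $\Sigma_{jj}\le1+2\alpha^2\le2$. Put $\phi=(I+H^\top H)^{-1}e_0$. Gaussian conditioning shows that \eqref{eq:model} holds with independent Gaussian noise and
\[
\theta^*=\sqrt{a/2}\;H\phi,\qquad\sigma^2=\frac a2\phi_0,\qquad\|\theta^*\|^2\le\frac a2\phi^\top(I+H^\top H)\phi=\sigma^2 .
\]
The vector $\theta^*$ has at most $2ks_0\le s$ nonzero entries.

The equation for $\phi$ at an index where $\phi$ is smallest shows that $\phi\ge0$. Let $f_i=\sum_{i'\ge i}\phi_{i'}$, which is nonincreasing in $i$. Summing the equations with indices at least $i$ gives
\[
f_0=1,\qquad f_i=A_i(\phi_{i-1}-\phi_i)\quad(1\le i\le k).
\]
Hence $\phi_{i+q}\ge\phi_i-2qf_i/a^2$. For $i\le k-a$, summing over $0\le q<a$ yields $f_i\ge a\phi_i-f_i$, that is, $\phi_i\le2f_i/a$. The case $i=0$ gives $\sigma\le1$, so the model is admissible. Moreover, $f_{i+1}=f_i-\phi_i\ge(1-2/a)f_i\ge e^{-4/a}f_i$ for $i\le k-a$. Since $K/a\le\frac1{32}\log(1/\eps)+\frac14$,
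\begin{equation}\label{eq:flux}
f_{K+a}^2\ge e^{-8K/a-8}\ge e^{-10}\eps^{1/4}.
\end{equation}

On $V_i$, the vector $\theta^*$ equals $\vartheta_i=\sqrt{a/2}\,\alpha f_i/A_i$, and $s_0\vartheta_i^2\ge f_i^2/(8a)$. Suppose that $|\widehat V_i\cap V_i|\le s_0/4$. Then each of $V_i\setminus\widehat V_i$ and $\widehat V_i\setminus V_i$ has at least $s_0/4$ elements. Either $|\htheta_j|<\vartheta_i/2$ throughout the first set, or $|\htheta_j|\ge\vartheta_i/2$ throughout the second. In both cases, the squared error on layer $i$ is at least $s_0\vartheta_i^2/16\ge f_i^2/(128a)$. If this happens for all $K<i\le K+a$, then \eqref{eq:flux} gives
\[
\|\htheta-\theta^*\|^2\ge\frac{e^{-10}\eps^{1/4}}{128}>\eps,
\]
where the last step uses $\eps\le e^{-20}$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lowrank}}\label{app:lowrank}

We use Verd\'u's formula for mismatched estimation \cite{Verdu} in the following form. Let $P$ and $P'$ be laws with finite second moments on a Euclidean space. Let $\mathsf m_P(Y)$ and $\mathsf m_{P'}(Y)$ be the posterior means of $X$ given $Y=\sqrt\gamma X+\Xi'$ under these two priors. Then, with $X\sim P$,
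\begin{equation}\label{eq:verdu}
\int_0^\infty\E\|\mathsf m_P(Y)-\mathsf m_{P'}(Y)\|^2\,d\gamma\le2\KL(P\|P').
\end{equation}
(By Girsanov's theorem, half of the left side is the relative entropy between the two laws of the path $\gamma\mapsto\gamma X+\mathsf B_\gamma$, where $\mathsf B$ is a Brownian motion. So \eqref{eq:verdu} is an instance of data processing.)

\smallskip
{\bf (a)} Let $U=\E[X\mid z,\omega]$. Then $\E\|U\|_F^2=2ka^2N\lesssim N$. Condition on $(z,\omega,\Pi_t)$. The law $P$ of $X$ is $\cN(U,I)$ conditioned on $R^t$. Let $P'$ be $\cN(0,I)$ conditioned on $R^t$. Then $\mathsf m_P(Y)=\oX^t$ and $\mathsf m_{P'}(Y)=\tX^t$. For fixed $z_0$, the possible sets $R^t$ partition $\R^{N\times d}$. The chain rule therefore bounds the average of $\KL(P\|P')$ over $\Pi_t$ by $\KL(\cN(U,I)\|\cN(0,I))=\|U\|_F^2/2$. By \eqref{eq:verdu},
\[
\int_0^{\beta^4}\sum_{t=1}^K\E\|\oX^t-\tX^t\|_F^2\,d\gamma\le K\,\E\|U\|_F^2\lesssim N .
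\]
For some $\gamma\in(0,\beta^4]$ the integrand is $\lesssim\beta^{-4}N$, which is at most $\beta^2p$ by \eqref{eq:params}.

\smallskip
{\bf (b)} The mean of any law $P''$ is within distance $\sqrt{2\KL(P''\|\cN(U,I))}$ of $U$. Apply this to the law of $X$ given $(z,\omega,\cF_t)$. Since $\Pi_t$ takes at most $2^B$ values,
\[
\E\|\oX^t-U\|_F^2\le2\,I(X;\Pi_t,Y\mid z,\omega)\le Nd\log(1+\gamma)+2B\lesssim\beta^4Np .
\]
Together with (a) and \eqref{eq:params}, this gives $\E\|\tX^t\|_F^2\lesssim N+\beta^4Np+\beta^2p\lesssim\beta^4Np$. The claim follows from $\rank Q_S^t\le\|\tX^t\|_F^2/(\beta^2p)$.

\smallskip
{\bf (c)} The density \eqref{eq:null} is a product over the agents. Hence $\tX_S^t$ depends only on $Y$ and on the sets $R_l^t$ with $l\in S$. These are $\cF_{t-1}^g$-measurable by (R2). \hfill$\square$

\section{Proof of Proposition~\ref{prop:hidden}}\label{app:hidden}

Write $J=J_g$, $\mu=\mu_i$ and $\Phi=\Phi_t$. In this appendix, $S$ ranges over the blocks $G_{g'}\setminus J$. There are at most $M$ of them, and they partition the rows outside $J$.

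\subsection{Planting one column}

Choose $j\in\cC_i$ uniformly and independently of everything else. Let $\PP^0$ and $\PP^1$ be the laws conditioned on $\omega_j=0$ and on $\omega_j=1$. For a random variable $F=F_j$,
\begin{equation}\label{eq:palm}
\E^0F=\frac1{p-s_0}\,\E\sum_{j\in\cC_i\setminus V_i}F_j,\qquad\E^1F=\frac1{s_0}\,\E\sum_{j\in V_i}F_j .
\end{equation}
Note that $p-s_0\ge p/2$. For a set $A$ of rows, put
\[
\ell_A=\exp\big(\ip{\mu_A}{X_j}-\tfrac12\|\mu_A\|^2\big),\qquad r_A=\ell_A-1-\ip{\mu_A}{X_j}.
\]
Let $\omega_{-j}$ collect the indicators other than $\omega_j$. The law of $(j,z,\omega_{-j},X,Y)$ under $\PP^1$ has density $\ell_J\prod_S\ell_S$ with respect to its law under $\PP^0$. Define
\[
\cH=\sigma(j,z,\omega_{-j},\cF_t^g),\qquad u_S=\E^0[\ell_S-1\mid\cH],\qquad\Lambda=\prod_S(1+u_S).
\]
The two measures are equivalent on $\cH$, so $u_S$ is defined almost surely under both. Under $\PP^0$ and given $\cH$, the matrices $X_S$ are independent with means $\oX_S^t$, by the conditional independence noted in Sec.~\ref{sec:prelim}. Therefore
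\begin{equation}\label{eq:change}
\E^1F=\E^0[F\,\ell_J\Lambda]\qquad\text{for $\cH$-measurable $F$,}
\end{equation}
and
\begin{equation}\label{eq:u}
u_S=\ip{\mu_S}{\oX_j^t}+\E^0[r_S\mid\cH].
\end{equation}

Let $\mathsf e_q$ be the elementary symmetric polynomial of degree $q$, so that $\Lambda=\sum_{q\ge0}\mathsf e_q((u_S)_S)$. Define the low-degree likelihood ratio of the raw data and its conditional mean by
\begin{equation}\label{eq:Psi}
\Psi=\sum_{q=0}^{99}\mathsf e_q\big((\ell_S-1)_S\big),\qquad\overline\Psi=\E^0[\Psi\mid\cH]=\sum_{q=0}^{99}\mathsf e_q\big((u_S)_S\big).
\end{equation}
The last equality again uses conditional independence.

\subsection{Moment bounds}

Let $\|\cdot\|_*$ be the norm of $L^{404}(\PP^0)$. We claim that, if $A$ is $J$ or a block,
\begin{equation}\label{eq:moments}
\|r_A\|_*\lesssim M^{-1},\qquad\|\ell_A-1\|_*\lesssim M^{-1/2},\qquad\Big\|\sum_Sr_S\Big\|_*\lesssim M^{-1/2},\qquad\|\Psi\|_*\lesssim1 .
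\end{equation}

Under $\PP^0$ we have $\ell_A=\exp(xZ-x^2/2)$, where $x=\|\mu_A\|$ and $Z$ is an independent standard Gaussian. The second derivative in $x$ is $((Z-x)^2-1)\ell_A$. For fixed $x$, its norm is at most $Ce^{Cx^2}$. By Taylor's formula, the norm of $r_A$ given $x$ is at most $Cx^2e^{Cx^2}$. Now $x^2$ is $2\alpha^2$ times a chi-square variable with $\lesssim N/M$ degrees of freedom, and $\alpha^2N\lesssim1$. So $x^2$ is $\lesssim1/M$ in every fixed $L^q$ norm, and any fixed exponential moment of $x^2$ is at most $2$ when $C_0$ is large. This proves the first two bounds.

Next, let $(\zeta_S)_S$ be at most $M$ independent centered variables with $\|\zeta_S\|_*\lesssim M^{-1/2}$, and let $q\le99$. Expand $\mathsf e_q(\zeta)^{404}$ into monomials of degree $404q$, in which each variable has exponent at most $404$. A monomial has mean zero unless every variable in it occurs at least twice. At most $CM^{202q}$ terms remain, and each has mean $\lesssim M^{-202q}$ in absolute value. Hence $\|\mathsf e_q(\zeta)\|_*\lesssim1$. The choices $\zeta_S=\sqrt M\,r_S$ (with $q=1$) and $\zeta_S=\ell_S-1$ prove the last two bounds.

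\subsection{Almost all columns have a small likelihood ratio}

Define the $\cH$-measurable event
\[
\cE=\Big\{\max_S|u_S|\le M^{-3/4}\ \text{ and }\ \Big|\sum_Su_S\Big|\le M^{-1/4}\Big\}.
\]

\begin{lemma}\label{lem:good}
$\E^0[\Phi\one_{\cE^c}]\lesssim M^{-100}$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments} and the inequalities of Jensen and Markov, each of the events
\[
\big|\E^0[r_S\mid\cH]\big|>\tfrac12M^{-3/4}\qquad\text{and}\qquad\Big|\sum_S\E^0[r_S\mid\cH]\Big|>\tfrac12M^{-1/4}
\]
has $\PP^0$-probability $\lesssim M^{-101}$. By \eqref{eq:u} and a union bound, it suffices to prove that, for each block,
\begin{equation}\label{eq:linear}
\E^0\Big[\Phi\,\one_{\{|\ip{\mu_S}{\oX_j^t}|>M^{-2}\}}\Big]\lesssim M^{-101}.
\end{equation}

If $t=0$, then under $\PP^0$ the column $\oX_j^0=\frac{\sqrt\gamma}{1+\gamma}Y_j$ is independent of $z$, centered, and has covariance at most $\gamma I$. Since $\E\|\mu\|^2=2\alpha^2N\lesssim1$, we get $\E^0|\ip{\mu_S}{\oX_j^0}|\lesssim\beta^2$. Markov's inequality gives \eqref{eq:linear}.

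Let $t\ge1$ and $Q=Q_S^t$. Write
\[
\ip{\mu_S}{\oX_j^t}=\underbrace{\ip{Q\mu}{\oX_j^t}}_{T_1}+\underbrace{\ip{(I-Q)\mu_S}{\tX_j^t}}_{T_2}+\underbrace{\ip{(I-Q)\mu_S}{\oX_j^t-\tX_j^t}}_{T_3}.
\]

{\it The terms $T_2$ and $T_3$.} By the definition of $Q$, the sum of $T_2^2$ over all columns is at most $\beta^2p\|\mu\|^2$. Thus \eqref{eq:palm} gives $\E^0|T_2|\lesssim\beta$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:lowrank}(a),
\[
\E^0|T_3|\le\big(\E\|\mu\|^2\big)^{1/2}\Big(\frac2p\,\E\|\oX^t-\tX^t\|_F^2\Big)^{1/2}\lesssim\beta .
\]
So each of $|T_2|$ and $|T_3|$ exceeds $M^{-2}/3$ with probability $\lesssim M^2\beta=M^{-101}$.

{\it The term $T_1$.} Since $i-1\ge t$, both $\|Qz_{i-1}\|^2$ and $\|Qz_i\|^2$ appear in \eqref{eq:Phi}. If their sum exceeds $N/M^6$, then $\Phi\le e^{-M}$, which is negligible. Otherwise
\[
\|Q\mu\|\le\alpha\sqrt{2N}\,M^{-3}\le\tfrac16M^{-5/2}.
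\]
Let $v=Q\mu/\|Q\mu\|$, with $v=0$ if $Q\mu=0$, and let $\psi(x)=(|x|-\sqrt M)_+$. In this second case, $|T_1|>M^{-2}/3$ forces $\psi(\ip v{\oX_j^t})\ge1$. The vector $v$ is a function of $(z,\cF_t)$ and does not depend on $j$, and $\psi$ is convex. Jensen's inequality and \eqref{eq:palm} give
\[
\E^0\psi(\ip v{\oX_j^t})\le\E^0\psi(\ip v{\xi_j})\le\frac2p\,\E\sup_{\|v'\|\le1}\sum_{j\in\cC_i}\psi(\ip{v'}{\xi_j}).
\]
For fixed $v'$, each summand has mean at most $e^{-M/2}$. The function $\psi$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and the contraction principle \cite{LT}, the expected supremum of the centered sum is at most $2\,\E\|\sum_{j\in\cC_i}\xi_j\|\le2\sqrt{Np}$. The last display is therefore at most $2e^{-M/2}+4\sqrt{N/p}\lesssim M^{-101}$. This proves \eqref{eq:linear}.
\end{proof}

\subsection{Reduction to the low-degree part}

On $\cE$ we have $\sum_Su_S^2\le M^{-1/2}$. For complex $x$, the identity $|1+x|^2=1+2\,\mathrm{Re}\,x+|x|^2$ gives $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$. So, on $\cE$ and for complex $\zeta$ with $|\zeta|=M^{1/4}$,
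\[
\Big|\prod_S(1+\zeta u_S)\Big|\le\exp\Big(|\zeta|\,\Big|\sum_Su_S\Big|+\frac{|\zeta|^2}2\sum_Su_S^2\Big)\le e^{3/2}.
\]
Cauchy's estimate yields $|\mathsf e_q((u_S)_S)|\le e^{3/2}M^{-q/4}$ for all $q$. Consequently
\begin{equation}\label{eq:truncation}
|\Lambda-\overline\Psi|\le CM^{-25}\quad\text{and}\quad\Lambda\le C\qquad\text{on }\cE .
\end{equation}

Let $F$ be $\cH$-measurable. By \eqref{eq:change} and \eqref{eq:Psi},
\[
\E^1[\Phi F\one_\cE]-\E^0[\Phi F\ell_J\Psi]=\E^0\big[\Phi F\ell_J(\Lambda-\overline\Psi)\one_\cE\big]-\E^0\big[F\,\ell_J\,\overline\Psi\cdot\Phi\one_{\cE^c}\big].
\]
Bound the first term on the right by \eqref{eq:truncation} and \eqref{eq:moments}. Bound the second by H\"older's inequality with exponents $2,8,8,4$, using \eqref{eq:moments} and Lemma~\ref{lem:good}. The result is
\begin{equation}\label{eq:reduction}
\big|\E^1[\Phi F\one_\cE]-\E^0[\Phi F\ell_J\Psi]\big|\lesssim M^{-25}\,(\E^0F^2)^{1/2}.
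\end{equation}

\subsection{Averaging over the columns}

For each $j\in\cC_i$, let $L_j$ be the value of $\ell_J\Psi$ with $\xi_j$ in place of $X_j$. Given $z$, the triples $(\omega_j,\xi_j,L_j)$ are independent over $j$, and $\omega_j$ is independent of $(\xi_j,L_j)$. The factor $\Psi$ has conditional mean $1$ and depends only on the rows outside $J$. The factor $\ell_J$ is the density that shifts the mean of the rows in $J$ to $\mu_J$. Hence
\begin{equation}\label{eq:centered}
\E[L_j\mid z]=1,\qquad\E\big[L_j\,(\xi_j-\mu)_J\mid z\big]=0 .
\end{equation}
By \eqref{eq:moments} and H\"older's inequality, $\E L_j^2\lesssim1$ and $\E[L_j^2\|\xi_j-\mu\|^2]\lesssim N$. Computing variances, we obtain
\begin{equation}\label{eq:average}
\E\Big(\frac1{p-s_0}\sum_{j\in\cC_i\setminus V_i}L_j-1\Big)^2\lesssim\frac1p,\qquad
\E\Big\|\frac1{p-s_0}\sum_{j\in\cC_i\setminus V_i}L_j(\xi_j-\mu)_J\Big\|^2\lesssim\frac Np .
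\end{equation}

The weight $\Phi$ does not depend on the choice of $j$. So \eqref{eq:palm} and \eqref{eq:average} give $|\E^0[\Phi\ell_J\Psi]-\E\Phi|\lesssim p^{-1/2}$. Also
\[
|\E^1\Phi-\E\Phi|\le\E\Big|\frac{|V_i|}{s_0}-1\Big|\le s_0^{-1/2}.
\]
Both errors are $\lesssim\beta$. Taking $F=1$ in \eqref{eq:reduction}, we conclude that $\cE$ is typical for the {\it planted} columns as well:
\begin{equation}\label{eq:planted-good}
\E^1[\Phi\one_{\cE^c}]\lesssim M^{-25}.
\end{equation}

\paragraph{Proof of (a).} Let $F=\ip w{X_j-\mu}$. It is $\cH$-measurable and equals $\ip w{\xi_j}$ under $\PP^1$. By \eqref{eq:palm}, the claim is that $|\E^1[\Phi F]|\lesssim M^{-12}\sqrt N$.

A standard Gaussian $N\times q$ matrix $\Xi$ satisfies $\E\|\Xi\|^4\le C(N+q)^2$. Let $\Xi_1$ have the columns $(\xi_j)_{j\in V_i}$, and let $\Xi_0$ have the columns $(\xi_j)_{j\in\cC_i}$. Since $N\lesssim s_0$ and $N\le p$, the Cauchy--Schwarz inequality gives
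\[
\E^1F^2\le\frac1{s_0}\E\big[\|w\|^2\|\Xi_1\|^2\big]\lesssim N,\qquad
\E^0F^2\le4\,\E\Big[\|w\|^2\Big(\frac{\|\Xi_0\|^2}p+\|\mu\|^2\Big)\Big]\lesssim N .
\]
By \eqref{eq:planted-good}, $|\E^1[\Phi F\one_{\cE^c}]|\lesssim M^{-12}\sqrt N$. By \eqref{eq:reduction}, $\E^1[\Phi F\one_\cE]$ differs from $\E^0[\Phi F\ell_J\Psi]$ by $\lesssim M^{-25}\sqrt N$. Finally, $w$ is supported on $J$ and does not depend on the choice of $j$, so \eqref{eq:palm} and \eqref{eq:average} give
\[
\big|\E^0[\Phi F\ell_J\Psi]\big|=\Big|\E\Big[\Phi\Big\langle w,\ \frac1{p-s_0}\sum_{j\in\cC_i\setminus V_i}L_j(\xi_j-\mu)_J\Big\rangle\Big]\Big|\lesssim\sqrt N\sqrt{N/p}\le\beta^3\sqrt N .
\]
The three bounds together prove (a).

\paragraph{Proof of (b).} Let $F=\one_{\{j\in\widehat V\}}$, so that $\E^0F^2\le2s_0/p\le2\beta^6$. By \eqref{eq:palm}, \eqref{eq:change}, \eqref{eq:moments}, \eqref{eq:truncation} and \eqref{eq:planted-good},
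\[
\frac1{s_0}\E\big[\Phi\,|\widehat V\cap V_i|\big]=\E^1[\Phi F]\le\E^1[\Phi\one_{\cE^c}]+C\,\E^0[F\ell_J]\lesssim M^{-25}+\beta^3 .
\]
This proves (b). \hfill$\square$

\section{Proof of Proposition~\ref{prop:stage}}\label{app:stage}

\paragraph{The good event.} We use the matrix deviation inequality \cite{LMPV}. If $\Xi$ is a standard Gaussian $q\times d$ matrix and $\mathcal T\subset\R^d$ is bounded and symmetric, then with probability at least $1-2e^{-\tau^2}$,
\[
\sup_{x\in\mathcal T}\big|\|\Xi x\|-\sqrt q\,\|x\|\big|\le C\Big(\E\sup_{x\in\mathcal T}\ip\xi x+\tau\sup_{x\in\mathcal T}\|x\|\Big),\qquad\xi\sim\cN(0,I_d).
\]
Take $\mathcal T=\{\Sigma^{1/2}x:\|x\|_1\le1\}$ and $\tau=3\sqrt{\log d}$. Since $\Sigma_{jj}\le2$, the right side is at most $C\sqrt{\log d}$. Both $\hSigma$ and $\hSigma'$ are built from at least $C_2\kappa s\log d$ samples. So, with probability at least $0.99$, for $A\in\{\hSigma,\hSigma'\}$ and all $x$,
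\[
\big|\sqrt{x^\top Ax}-\sqrt{x^\top\Sigma x}\big|\le\frac{\eta\,\|x\|_1}{\sqrt{\kappa s}} .
\]
This implies
\begin{equation}\label{eq:RE}
\tfrac12x^\top Ax\le\kappa\|x\|^2+\frac{\eta^2\|x\|_1^2}{\kappa s},\qquad|x^\top(A-\Sigma)x|\le2\eta\Big(\|x\|^2+\frac{\|x\|_1^2}s\Big).
\end{equation}
With probability at least $0.95$, the noise vector has squared norm at most $20N$. Given such noise, the entries of $\nabla\cL(\theta^*)$ are centered Gaussians of variance at most $40/N$. So $\|\nabla\cL(\theta^*)\|_\infty\le C\sqrt{\log d/N}$ with probability at least $0.94$. By Markov's inequality, the entries of $(X,y)$ are at most $CNd$ with probability at least $0.99$. We work on the intersection of these events.

\paragraph{Progress on the surrogate.} The vector $u^*=\theta^*-\theta$ is $2s$-sparse and $\|u^*\|\le R$, so $u^*\in\cK$. The $\ell_1$-diameter of $\cK$ is at most $3\sqrt sR$. Since $u_{t+1}-x_t=\tau_t(v_{t+1}-v_t)$, the first bound in \eqref{eq:RE} and the convexity of $f$ give
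\begin{align*}
f(u_{t+1})&\le f(x_t)+\ip{\nabla f(x_t)}{u_{t+1}-x_t}+\kappa\tau_t^2\|v_{t+1}-v_t\|^2+\frac{9\eta^2R^2}\kappa\\
&\le(1-\tau_t)f(u_t)+\tau_tf(u^*)+\tau_t\Big[\ip{\nabla f(x_t)}{v_{t+1}-u^*}+\frac{2\kappa}{t+1}\|v_{t+1}-v_t\|^2\Big]+\frac{9\eta^2R^2}\kappa .
\end{align*}
Let $\mathsf d_t=\|v_t-u^*\|^2$ and $E_t=f(u_t)-f(u^*)$. By the optimality condition for the projection in \eqref{eq:AGD} and by \eqref{eq:rounding}, the bracket is at most $\frac{2\kappa}{t+1}(\mathsf d_t-\mathsf d_{t+1})+\eta^2R^2/\kappa$. Therefore
\[
(t+1)(t+2)E_{t+1}\le t(t+1)E_t+4\kappa(\mathsf d_t-\mathsf d_{t+1})+(t+1)(t+2)\frac{10\eta^2R^2}\kappa .
\]
Summing over $t<T_0$ gives
\begin{equation}\label{eq:progress}
E_{T_0}\le\frac{4\kappa R^2}{T_0^2}+\frac{10T_0\eta^2R^2}\kappa\le24\eta R^2 .
\end{equation}

\paragraph{Progress on the parameter.} Let $e=u_{T_0}-u^*$, so that $\|e\|_1\le3\sqrt sR$. Since $\nabla\cL(\theta)=\nabla\cL(\theta^*)-\hSigma u^*$, expanding \eqref{eq:surrogate} at $u^*$ gives
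\[
E_{T_0}=\ip{\nabla\cL(\theta^*)}e+e^\top(\hSigma'-\hSigma)u^*+\tfrac12e^\top\hSigma'e .
\]
The first term is at most $CR\sqrt{s\log d/N}\le\eta R^2$ in absolute value, because $R^2>\eps\ge C_2s\log d/N$. By \eqref{eq:RE} and polarization, the second is at most $C\eta(\|e\|^2+R^2)$ in absolute value. The third is at least $\frac12\|e\|^2-C\eta(\|e\|^2+R^2)$. For small $\eta$, \eqref{eq:progress} now gives $\|e\|\le R/4$. Finally, $\theta^+$ is a best $s$-sparse approximation of $\theta+u_{T_0}=\theta^*+e$. Hence $\|\theta^+-\theta^*\|\le2\|e\|\le R/2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:graphs}}\label{app:graphs}

{\bf (a)} This is the Chebyshev argument of \cite{CFM}. Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and let $P(x)=\mathsf T_q(x/\rho)/\mathsf T_q(1/\rho)$. Then
\[
\|P(W)-\one\one^\top/m\|\le\frac1{\mathsf T_q(1/\rho)}\le2\big(1+\sqrt{1-\rho}\big)^{-q}.
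\]
The right side is less than $1/m$ for some $q\le C\log m/\sqrt{1-\rho}$. All entries of $P(W)$ are then positive, so $D\le q$.

\smallskip
{\bf (b)} We subdivide an expander, as in \cite{KKRY}. For every even $m_0\ge4$, there is a $3$-regular graph on $m_0$ vertices whose Laplacian spectral gap is at least a universal positive constant \cite{HLW}. Take the largest even $m_0$ with $m_0(3\lambda-1)/2\le m$, and replace each edge by a path of length $\lambda$. Fewer than $3\lambda$ vertices are left over. Use them to lengthen three of the paths by at most $\lambda$ each. Call the resulting graph $\cG_0$, and call the $m_0$ original vertices {\it hubs}.

For a function $x$ on the vertices, let $\mathcal D(x)$ be the sum of $(x_u-x_v)^2$ over the edges of $\cG_0$. Let $\bar x$ be the mean of $x$ over the hubs. The gap of the expander and the Cauchy--Schwarz inequality along each path give
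\[
\sum_{u\text{ a hub}}(x_u-\bar x)^2\le C\lambda\,\mathcal D(x).
\]
If $v$ lies on a path that starts at the hub $u$, then $(x_v-\bar x)^2$ is at most $2(x_u-\bar x)^2$ plus $4\lambda$ times the contribution of that path to $\mathcal D(x)$. Summing over $v$ gives $\sum_v(x_v-\bar x)^2\le C\lambda^2\mathcal D(x)$.

Let $W_0=I-\mathsf L/6$, where $\mathsf L$ is the Laplacian of $\cG_0$. This matrix is symmetric, stochastic and positive semidefinite. The last inequality shows that $\|W_0-\one\one^\top/m\|\le1-c_0(1-\rho)$ for a universal $c_0>0$. Put $C_3=\lceil2/c_0\rceil$, and let $\cG$ join the vertices that are within distance $C_3$ in $\cG_0$. The matrix $W=W_0^{C_3}$ shows that $\cG$ has connectivity $\rho$, because $e^{-2(1-\rho)}\le\rho$ for $\rho\ge1/2$.

Form a cell from each hub and the nearer halves of its three paths. A cell has between $\lambda/2$ and $4\lambda$ vertices, all within distance $\lambda$ of its hub in $\cG_0$. Consider a vertex within distance $h$ of a given cell in $\cG$. Its own hub is at most $C_3h/\lambda+2$ steps from the given hub in the expander. There are at most $12\cdot2^{C_3h/\lambda}$ such hubs, which gives $b=96\cdot2^{C_3h/\lambda}$. \hfill$\square$

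\end{document}
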